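\documentclass[11pt,letterpaper]{article}
\usepackage{geometry,amsmath,amssymb,amsthm}
\usepackage[ruled,vlined]{algorithm2e}
\newtheorem{theorem}{Theorem}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\sym}{\operatorname{sym}}

\begin{document}

\title{Stability Limits of One-Reduction $QR$ Factorization\\ in a Matrix-Free Oblique Inner Product}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

This paper asks whether a $QR$ factorization in an oblique inner product can be computed stably with one global reduction, as TSQR does in the Euclidean case. The matrix $A$ of the inner product has eigenvalues in $[1,K]$ and is available only through products with worst case normwise relative error $u$. The matrix to be factored has $n\ge4$ columns and condition number at most $\kappa$, with $uK\kappa$ small, and its rows are spread over sufficiently many processors. We prove that every deterministic algorithm that has a small residual and performs its products before its reduction loses orthogonality in proportion to $uK\kappa$ on some input. For an algorithm that multiplies $n$ vectors, $4n$ processors are enough. The bound holds even if local computations are exact and nonlinear and messages are unlimited. A new algorithm attains it, improving on the $uK\kappa^2$ of Cholesky $QR$. For $\kappa\le u^{-1/2}$, we show that with $t$ further products after the reduction the optimal loss is $u(1+\kappa e^{-\Theta(t/\sqrt K)})$. These statements hold up to factors polynomial in the dimensions and, for the last one, in $K$. We extend the lower bound to Ritz values and, when $n\ge8$ and there are of order $\kappa^4(t+1)$ processors, to randomized algorithms.

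\section{Introduction}\label{sec:intro}

Let $A\in\R^{m\times m}$ be symmetric positive definite and let $Z\in\R^{m\times n}$ have full column rank. The oblique $QR$ factorization is $Z=QR$, with $R$ upper triangular and $Q^TAQ=I$. When the rows of $Z$ are spread over many processors, two operations dominate the communication: products with $A$ and global reductions.

For $A=I$ there is no conflict between stability and communication. TSQR needs a single reduction and is as stable as Householder $QR$, whatever the conditioning of $Z$ \cite{DGHL,MYZ}. Lowery and Langou \cite{LL} analyzed two candidates for the oblique case. CHOLQR forms $AZ$ and then factors $Z^TAZ$. It uses one reduction, and its loss of orthogonality is bounded by a multiple of $u\kappa(A)\kappa(Z)^2$. PRE-CHOLQR first orthogonalizes $Z$ in the Euclidean inner product. This lowers the bound to $u\kappa(A)$ but costs a second reduction. We determine whether that second reduction is necessary, and how much stability can be had without it.

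Other stable methods also synchronize more than once. Gram-Schmidt methods were analyzed by Rozlo\v{z}n\'{\i}k et al.\ \cite{RTSK}, and Householder methods were developed in \cite{Shao,HeShao}. CholeskyQR2 \cite{YNYF} uses two reductions and shifted CholeskyQR3 \cite{FKNYY} uses three. Imakura and Yamamoto \cite{IY} give a modified Gram-Schmidt method, MGS-HP, whose only product is $AZ$, and they observe a loss of orthogonality linear in the conditioning of $Z$. The matrix-free methods of \cite{BMM} apply when $A$ is given in factored form. In the Euclidean case, the effect of removing synchronizations from particular algorithms is studied in \cite{CLMO,CM,DE}. The communication lower bounds of \cite{BDHS,DGHL} concern a given set of arithmetic operations and do not involve accuracy. We know of no earlier bound that limits the stability of all one-reduction algorithms for the oblique factorization.

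Such a bound needs a model. The $m$ rows are divided among $p$ processors, each of which owns at least one. An \emph{input} consists of a floating point matrix $Z$ with $\kappa(Z)\le\kappa$ and a symmetric matrix $A$ with eigenvalues in $[1,K]$, where $K\ge3$. Each processor knows the parameters and its own rows of $Z$. An algorithm is a fixed sequence of steps of three kinds.
\begin{enumerate}
\item In a \emph{local step}, each processor computes a function of the data it holds.
\item In a \emph{product}, each processor supplies its rows of a block $X$ to a black box. It receives its rows of a block $\tilde W$, about which we know only that every column satisfies
\begin{equation}\label{eq:box}
\|\tilde W_j-AX_j\|\le u\|A\|\,\|X_j\|.
\end{equation}
\item In a \emph{reduction}, the processors take part in one global communication.
\end{enumerate}
Equation \eqref{eq:box} is the usual normwise error model for a matrix-free operator; compare \cite[Section 5.1]{Shao}. At the end each processor returns its rows of $\tilde Q$, and processor 1 returns $\tilde R$. The algorithm has \emph{accuracy} $(\rho,\omega)$ if the representativity error and the loss of orthogonality satisfy
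\begin{equation}\label{eq:acc}
\|Z-\tilde Q\tilde R\|\le\rho\|Z\|,\qquad \|\tilde Q^TA\tilde Q-I\|\le\omega
\end{equation}
for every input and every black box obeying \eqref{eq:box}. We always take $\rho\ge u$. The algorithm is of \emph{type} $(k,t)$, with $k\ge1$, if it has one reduction, multiplies at most $k$ columns in total before it, and performs at most $t$ products of any width after it.

Our lower bounds allow local steps to be arbitrary functions evaluated exactly, and they allow the reduction to give every processor all the data held by the others. Several reductions with no product between them therefore count as one. Our algorithms need only working precision and messages of $O(n^2)$ words. The main result is the following.

\begin{theorem}\label{thm:main}
Let $n\ge4$ and $p\ge3k(t+1)+n$. Suppose that a deterministic algorithm of type $(k,t)$ has accuracy $(\rho,\omega)$, and put
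\[
\mu=\frac{e^{-4t/\sqrt{K-2}}}{k^{3/2}(t+1)}.
\]
If $12\le\kappa\le\min\{1/(20uK),\ \mu u/(2000\rho^2)\}$, then
\[
\omega\ge\frac{\mu}{800}\,uK\kappa .
\]
\end{theorem}

Table~\ref{tab} lists the upper bounds. POST-CHOLQR with $t=0$ matches Theorem~\ref{thm:main} in $u$, $K$ and $\kappa$ simultaneously. For $t\ge1$ and $\kappa\le u^{-1/2}$ it matches the exponential rate up to a constant factor, which tends to two as $K$ grows. In this range, apart from logarithms of the dimensions and of $K$, the second reduction of PRE-CHOLQR is worth between $\frac14\sqrt{K-2}\,\ln\kappa$ and $\frac12\sqrt K\ln\kappa$ products. In particular, in this model no deterministic algorithm with a bounded number of $n$-column products has both of the properties of TSQR.

\begin{table}[ht]
\centering
\begin{tabular}{lccl}
\hline
algorithm & reductions & products & loss of orthogonality\\
\hline
CHOLQR \cite{LL} & 1 & $1$ & $\eps K\kappa^2$\\
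POST-CHOLQR, $t=0$ & 1 & $1$ & $\eps K\kappa$\\
POST-CHOLQR, $\kappa\le u^{-1/2}$ & 1 & $1+t$ & $\eps K^3(1+\kappa e^{-2t/\sqrt K})$\\
SQRT-EQR, any $\kappa$ & 1 & $2\lceil\frac12\sqrt K\ln(1/u)\rceil$ & $\eps K^2$\\
PRE-CHOLQR \cite{LL} & 2 & $1$ & $\eps K$\\
\hline
\end{tabular}
\caption{Upper bounds, where $\eps$ is $u$ times a polynomial in $m$ and $n$. The bounds from \cite{LL} are first order. The others hold under the assumptions of Theorems~\ref{thm:sqrt} and~\ref{thm:post}.}\label{tab}
\end{table}

The difficulty in Theorem~\ref{thm:main} is that an algorithm need not multiply $Z$ itself. A processor may rescale its rows, orthogonalize them, or split them into leading and trailing digits. We show that, whatever it does, there is a $Z$ with a small singular direction that is nearly invisible in all the vectors multiplied. The proof combines a spectral bound for spherical means with the colorful Carath\'eodory theorem \cite{Barany}.

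Several of the ideas come from other fields. Spherical means and Fourier estimates for hyperplanes were used for communication lower bounds in \cite{KR,HHL,ACHS}. Comparing two indistinguishable inputs is the basic device of information-based complexity \cite{TWW}. Tridiagonal matrices that limit the speed of information are standard in optimization \cite{Nesterov,SBBLM}.

A related application is the Rayleigh-Ritz step of a block eigensolver, which also orthogonalizes a block and multiplies it by a matrix. There we find that products after the reduction do not help at all (Theorem~\ref{thm:ritz}).

Sections~\ref{sec:sqrt} and~\ref{sec:post} analyze the two algorithms. Section~\ref{sec:test} constructs the test cases behind the lower bounds. Section~\ref{sec:det} proves Theorem~\ref{thm:main} and its consequences, and Section~\ref{sec:rand} treats randomized algorithms.

\paragraph{Notation.}
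An unmarked norm is the 2-norm, $\|x\|_A^2=x^TAx$, $X_j$ is column $j$ of $X$, and $\sym(X)=(X+X^T)/2$. Computed quantities carry a tilde. Floating point arithmetic has unit roundoff at most $u$, with no overflow or underflow. The letter $c$ is a positive absolute constant, and $\eps$ is $u$ times a polynomial in $m$ and $n$. Both may differ between occurrences. An assumption such as $\eps K\kappa\le1$ is meant with a sufficiently large polynomial. If local arithmetic is exact, one may take $\eps=c\sqrt n\,u$ in Theorems~\ref{thm:sqrt} and~\ref{thm:post}.

We use the standard bounds for matrix multiplication, triangular solves and Cholesky factorization \cite[Chapters 3, 8, 10]{Higham}. For TSQR applied to $X$, there is a $V$ with exactly orthonormal columns such that the computed factors satisfy
\begin{equation}\label{eq:tsqr}
V\tilde S=X+\Delta X,\qquad \|\Delta X_j\|\le\eps\|X_j\|,\qquad \|\tilde V-V\|\le\eps;
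\end{equation}
see \cite[Chapter 19]{Higham} and \cite{MYZ}. After its one reduction, each processor holds $\tilde S$ and can form its rows of $\tilde V$.

\section{Factorization based on the Square Root of $A$}\label{sec:sqrt}

A factorization $A=B^TB$ converts the oblique problem to a Euclidean one. A black box does not supply a Cholesky factor, but $B=A^{1/2}$ can be approximated by a polynomial in $A$, and applying a polynomial takes no reduction. Let $g^a_N$ be the Chebyshev series of $x^a$ on $[1,K]$, truncated at degree $N$. Algorithm~\ref{alg:sqrt} combines these familiar ingredients.

\begin{algorithm}[ht]
\DontPrintSemicolon
\KwIn{$Z\in\R^{m\times n}$, a black box for $A$, $N=\lceil\frac12\sqrt K\ln(1/u)\rceil$}
\KwOut{$Q\in\R^{m\times n}$, $R\in\R^{n\times n}$}
$W=g_N^{1/2}(A)Z$\;
$[Y,R]=\mathrm{tsqr}(W)$\;
$Q=g_N^{-1/2}(A)Y$\;
\caption{SQRT-EQR}\label{alg:sqrt}
\end{algorithm}

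We first treat the polynomial kernel, for $a\in\{\frac12,-\frac12,-1\}$. Put
\[
q=\frac{\sqrt K-1}{\sqrt K+1}\le e^{-2/\sqrt K},\qquad \alpha=\frac{(\sqrt K+1)^2}{4}\le K .
\]
Then $x=\frac{K+1}2+\frac{K-1}2\cos\vartheta=\alpha(1+qe^{\mathrm i\vartheta})(1+qe^{-\mathrm i\vartheta})$. Expand the $a$-th power of each factor in a binomial series, whose coefficients have modulus at most one. Since $1-q^2=\sqrt K/\alpha$, the Chebyshev coefficients of $x^a$ satisfy
\[
|c_j|\le\frac{2\alpha^aq^j}{1-q^2}\le2K^{a+1/2}q^j .
\]
As $1/(1-q)\le\sqrt K$, on $[1,K]$ we have
\begin{equation}\label{eq:trunc}
|g^a_N(x)|\le2K^{a+1},\qquad |x^a-g^a_N(x)|\le2K^{a+1}q^{N+1}.
\end{equation}

Let $\hat A=(2A-(K+1)I)/(K-1)$ and compute the blocks $T_j(\hat A)X$ by the three-term recurrence. By \eqref{eq:box} and $K\ge3$, each step commits an error of at most $\eps$ times the norms of the two preceding blocks. An error committed $i$ steps earlier is multiplied by a Chebyshev polynomial of the second kind in $\hat A$, of norm at most $i+1$. If $\eps N^2\le1$, induction shows that block $j$ has error at most $\eps j^2\|X\|$. We accumulate the series from $j=N$ down to $0$, so that term $j$ takes part in at most $j+1$ additions. Since $\sum_j(j+1)^2q^j\le2K^{3/2}$,
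\begin{equation}\label{eq:poly}
\|\mathrm{fl}(g^a_N(A)X)-g^a_N(A)X\|\le\eps K^{a+2}\|X\|.
\end{equation}

In Algorithm~\ref{alg:sqrt} we have $q^N\le u$. Assume also that $\eps K^{5/2}\le1$. Then \eqref{eq:tsqr}, \eqref{eq:trunc} and \eqref{eq:poly} give a matrix $Y$ with orthonormal columns such that
\begin{align*}
Y\tilde R&=A^{1/2}Z+\Delta W, & \|\Delta W\|&\le\eps K^{5/2}\|Z\|,\\
\tilde Q&=A^{-1/2}Y+\Delta Q, & \|\Delta Q\|&\le\eps K^{3/2}.
\end{align*}
Hence $\|\tilde R\|\le2\sqrt K\|Z\|$, $\tilde Q\tilde R-Z=A^{-1/2}\Delta W+\Delta Q\tilde R$ and $\|A^{1/2}\tilde Q-Y\|\le\eps K^2$. This proves the following theorem.

\begin{theorem}\label{thm:sqrt}
If $\eps K^{5/2}\le1$ and $\eps N^2\le1$, then for every $Z$ the factors computed by Algorithm~\ref{alg:sqrt} satisfy
\[
\|Z-\tilde Q\tilde R\|\le\eps K^{5/2}\|Z\|,\qquad \|\tilde Q^TA\tilde Q-I\|\le\eps K^2 .
\]
\end{theorem}

\section{Stability Analysis of POST-CHOLQR}\label{sec:post}

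Algorithm~\ref{alg:post} moves the Euclidean factorization of PRE-CHOLQR behind the product. It recovers $Y^TAY$ from the triangular factor of $[Z,AZ]$, much as communication avoiding Arnoldi recovers its Hessenberg matrix \cite{Hoemmen}. The recovered matrix has an error proportional to $\kappa$, and correcting that matrix would take another reduction. The optional step corrects the basis instead, so that its Gram matrix agrees with the matrix already computed. The algorithm is of type $(n,t)$.

\begin{algorithm}[ht]
\DontPrintSemicolon
\KwIn{$Z\in\R^{m\times n}$ with $m\ge2n$, a black box for $A$, an integer $t\ge0$}
\KwOut{$Q\in\R^{m\times n}$, $R\in\R^{n\times n}$}
$W=AZ$\;
$[V,B]=\mathrm{tsqr}([Z,W])$; \ $Y=V_{:,1:n}$; \ $S=B_{1:n,1:n}$; \ $F=B_{:,n+1:2n}$\;
$G=F/S$\;
$U=\mathrm{chol}(\sym(G_{1:n,:}))$\;
\eIf{$t=0$}{$X=Y$\;}{$X=Y-\frac12\,g^{-1}_{t-1}(A)\,(AY-VG)$\;}
$Q=X/U$; \ $R=US$\;
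\caption{POST-CHOLQR}\label{alg:post}
\end{algorithm}

Here $g^{-1}_{t-1}$ is the polynomial of Section~\ref{sec:sqrt} with $a=-1$. Assume $\eps K\kappa\le1$. If $t\ge1$, assume also $\eps K^2\kappa\le1$ and $\eps t^2\le1$. Let $V$ be the exactly orthonormal matrix in \eqref{eq:tsqr}, and let $Y$ be its first $n$ columns. The kernels satisfy
\begin{align*}
Y\tilde S&=Z+\Delta Z, & \|\Delta Z\|&\le\eps\|Z\|,\\
V\tilde F&=AZ+\Delta W, & \|\Delta W\|&\le\eps K\|Z\|,\\
\tilde G\tilde S&=\tilde F+\Delta F, & \|\Delta F\|&\le\eps\|\tilde G\|\|\tilde S\|,\\
\tilde U^T\tilde U&=\sym(\tilde G_{1:n,:})+\Delta H, & \|\Delta H\|&\le\eps\|\tilde G\|,\\
\tilde Q\tilde U&=\tilde X+\Delta X, & \|\Delta X\|&\le\eps\|\tilde Q\|\|\tilde U\|,\\
\tilde R&=\tilde U\tilde S+\Delta R, & \|\Delta R\|&\le\eps\|\tilde U\|\|\tilde S\|.
\end{align*}
The last three lines require the Cholesky factorization to succeed, which we check below.

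Put $E=AY-V\tilde G$. The first three lines give $E\tilde S=A\Delta Z-\Delta W-V\Delta F$. We also have $\|\tilde G\|\le K+\|E\|$ and $\|\tilde S^{-1}\|\le2\kappa/\|Z\|$. Thus $\|E\|\le\eps\kappa(K+\|E\|)$, and it follows that
\begin{equation}\label{eq:E}
\|E\|\le\eps K\kappa,\qquad \|\tilde G\|\le2K,\qquad \|E\tilde S\|\le\eps K\|Z\|.
\end{equation}
Since $Y^TV\tilde G=\tilde G_{1:n,:}$,
\begin{equation}\label{eq:H}
\sym(\tilde G_{1:n,:})=Y^TAY-\sym(Y^TE).
\end{equation}
This matrix has eigenvalues in $[\frac12,2K]$. The Cholesky factorization therefore succeeds, with $\|\tilde U^{-1}\|\le2$ and $\|\tilde U\|\le2\sqrt K$.

Let $g=g^{-1}_{t-1}$, with $g=0$ if $t=0$. Define $C=g(A)E$ and $X=Y-\frac12C$ in exact arithmetic. By \eqref{eq:trunc}, $\|g(A)\|\le2$ and $\|I-Ag(A)\|\le2Kq^t$. When $t\ge1$, the computed value of $E$ has error at most $\eps K$, so \eqref{eq:poly} gives $\|\tilde X-X\|\le\eps K$. When $t=0$ we have $\|\tilde X-X\|\le\eps$. In both cases the fifth kernel bound gives $\|\tilde Q\|\le c$. Hence
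\[
\tilde Q\tilde U=X+\Delta,\qquad
\|\Delta\|\le\eps\sqrt K\ \text{ if }t=0,\qquad \|\Delta\|\le\eps K\ \text{ if }t\ge1 .
\]
The representativity error is
\[
\tilde Q\tilde R-Z=\Delta Z-\tfrac12g(A)E\tilde S+\Delta\tilde S+\tilde Q\Delta R,
\]
and the last bound in \eqref{eq:E} shows that no factor $\kappa$ enters.

For the loss of orthogonality, \eqref{eq:H} gives
\[
\Omega:=X^TAX-\tilde U^T\tilde U=\sym\bigl(Y^T(I-Ag(A))E\bigr)+\tfrac14C^TAC-\Delta H .
\]
Therefore $\|\Omega\|\le\eps K\kappa$ if $t=0$, and $\|\Omega\|\le\eps K^2\kappa q^t+\eps^2K^3\kappa^2+\eps K$ if $t\ge1$. Now write
\[
A^{1/2}\tilde Q=A^{1/2}X\tilde U^{-1}+A^{1/2}\Delta\tilde U^{-1}.
\]
The first term has Gram matrix $I+\tilde U^{-T}\Omega\tilde U^{-1}$, and the second has norm at most $2\sqrt K\|\Delta\|$. Our assumptions make both $\|\Omega\|$ and $\sqrt K\|\Delta\|$ at most one, so $\|\tilde Q^TA\tilde Q-I\|\le c(\|\Omega\|+\sqrt K\|\Delta\|)$. Theorem~\ref{thm:post} collects these bounds.

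\begin{theorem}\label{thm:post}
Let $m\ge2n$. If $t=0$ and $\eps K\kappa\le1$, then Algorithm~\ref{alg:post} has accuracy
\[
\rho=\eps\sqrt K,\qquad \omega=\eps K\kappa .
\]
If $t\ge1$, $\eps K^2\kappa\le1$ and $\eps t^2\le1$, then it has accuracy
\[
\rho=\eps K,\qquad \omega=\eps K^2\bigl(1+\kappa e^{-2t/\sqrt K}+\eps K\kappa^2\bigr).
\]
\end{theorem}

With $t=0$, $k=n$ and $\rho=\eps\sqrt K$, the upper limit on $\kappa$ in Theorem~\ref{thm:main} also has the form $\eps K\kappa\le1$. The upper and lower bounds thus cover the same range, up to polynomial factors in the dimensions.

\section{Test Cases}\label{sec:test}

Fix a deterministic algorithm of type $(k,t)$. We construct one matrix $Z$ and two inner products that the algorithm cannot tell apart until it is too late. Throughout this section
\[
\kappa\ge12,\qquad uK\kappa\le\tfrac1{20},\qquad \sigma=3/\kappa,\qquad L=t+1,\qquad \gamma=e^{-2t/\sqrt{K-2}} .
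\]
There are two more parameters, a dimension $d\in\{4,8\}$ with $d\le n$, and an integer $P$ with $p\ge PL+n$.

Select $PL+n-1$ rows on distinct processors other than processor 1. Label $PL$ of them $(\ell,i)$, with $1\le\ell\le P$ and $1\le i\le L$. For fixed $\ell$ these rows form a \emph{chain}, with \emph{head} $(\ell,1)$ and \emph{tail} $(\ell,L)$. The other $n-1$ selected rows are \emph{fillers}.

\paragraph{The first inner product.}
Let $J=I+\frac{K-2}4\mathcal L$, where $\mathcal L$ is the Laplacian of a path with $L$ vertices, so that $x^T\mathcal Lx=\sum_{i<L}(x_i-x_{i+1})^2$. The eigenvalues of $J$ lie in $[1,K-1]$. Let $A_0$ have a diagonal block $J$ on each chain, the diagonal entry $K$ in every other row, and zeros elsewhere. Define
\[
\phi_i=\frac{\cosh((L-i+\frac12)\theta)}{\cosh((L-\frac12)\theta)},\qquad \sinh\frac\theta2=\frac1{\sqrt{K-2}} .
\]
Direct substitution gives $(J\phi)_i=0$ for $i\ge2$. For $i=L$ this uses the fact that the formula gives $\phi_{L+1}=\phi_L$. The columns of $\mathcal L$ sum to zero, so $(J\phi)_1=\sum_i\phi_i$. Also $1=\phi_1\ge\dots\ge\phi_L\ge e^{-t\theta}$ and $\theta\le2/\sqrt{K-2}$. Hence
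\begin{equation}\label{eq:phi}
J\phi\in\operatorname{span}(e_1),\qquad \phi_L\ge\gamma,\qquad \|\phi\|^2\le\phi^TJ\phi\le L .
\end{equation}

\paragraph{The matrix $Z$.}
Regard the unit sphere $\Sp^{d-1}$ as a subset of $\R^n$. Choose $v\in\Sp^{d-1}$ and points $z_1,\dots,z_P$ in
\[
\Sigma_v=\{z\in\Sp^{d-1}: z^Tv=\pm\sigma\}.
\]
Put $s_\ell=z_\ell^Tv/\sigma\in\{-1,1\}$. Let row $(\ell,i)$ of $Z^*$ be $\phi_iz_\ell^T$. Let its filler rows be $\sqrt P\|\phi\|$ times an orthonormal basis of $v^\perp$ that includes $e_{d+1},\dots,e_n$. All other rows are zero.

If $x=av+x'$ with $x'\perp v$, then
\[
\|Z^*x\|^2=\|\phi\|^2\,\Xi,\qquad \Xi=\sum_\ell\bigl((z_\ell^Tx)^2+\|x'\|^2\bigr).
\]
Since $a^2\sigma^2\le2(z_\ell^Tx)^2+2\|x'\|^2$, we have $P\sigma^2\|x\|^2/3\le\Xi\le2P\|x\|^2$. Therefore $\|Z^*\|^2\le2PL$ and $\kappa(Z^*)\le\sqrt6/\sigma$.

Obtain $Z$ from $Z^*$ by replacing entries of modulus below $u/(20m)$ by zero and rounding the others to floating point numbers. The first $d\le8$ columns and each later column have disjoint supports, so $\|Z-Z^*\|\le3u\|Z^*\|$. As $u\kappa\le1/40$,
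\[
\kappa(Z)\le\frac{1+3u}{\sigma/\sqrt6-3u}\le\kappa .
\]
Let $y=Z^*v$. Its entry $(\ell,i)$ is $\sigma s_\ell\phi_i$, and it vanishes off the chains. By \eqref{eq:phi}, $A_0y$ is supported on the heads and $\|y\|_{A_0}^2\le\sigma^2PL$. Moreover, since $\rho\ge u$,
\begin{equation}\label{eq:near}
\|Z'-Z\|\le\rho\|Z\|\quad\Longrightarrow\quad\|Z'v-y\|\le5\rho\sqrt{2PL}.
\end{equation}

\paragraph{The second inner product.}
In \emph{run 0} the input is $(Z,A_0)$ and the black box is exact. Let $x^{(j)}\in\R^P$ list the tail entries of the $j$-th column multiplied before the reduction, for $1\le j\le k$. The matrix $A_0$ couples only rows of the same chain. So before the reduction, the data held by the owners of chain $\ell$ depend only on the rounded entries of $\phi z_\ell^T$. Consequently
\begin{equation}\label{eq:features}
x^{(j)}_\ell=f_{j\ell}(z_\ell),
\end{equation}
where each $f_{j\ell}$ is a Borel function on $\Sp^{d-1}$ that takes finitely many values and does not depend on $v$.

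Suppose that, for some $\nu>0$ and $\lambda\ge1$, there is a vector $w\in\R^P$ with
\begin{equation}\label{eq:hidden}
\|w\|\le1,\qquad w^Ts\ge\nu\sqrt P,\qquad |w^Tx^{(j)}|\le\lambda\sigma\|x^{(j)}\|\quad(1\le j\le k).
\end{equation}
Such vectors are constructed in the next two sections. Let $\hat w\in\R^m$ equal $w$ on the tails and zero elsewhere, and put
\[
A_1=A_0+\eta\hat w\hat w^T,\qquad \eta=\frac{uK}{\lambda\sigma}\le1 .
\]
Then $A_1$ has eigenvalues in $[1,K]$ and $\|A_1\|=K$. In \emph{run 1} the input is $(Z,A_1)$. The black box returns $A_0X_j$ whenever \eqref{eq:box} permits this, and $A_1X_j$ otherwise.

\paragraph{Comparison of the runs.}
By \eqref{eq:hidden}, each column multiplied before the reduction in run 0 satisfies $\|(A_1-A_0)X_j\|\le\eta\lambda\sigma\|X_j\|=uK\|X_j\|$. By induction on the products, the two runs coincide up to and including the reduction.

Afterwards both boxes still return $A_0X$ in every row that is not a tail, and $A_0$ is tridiagonal along each chain. By induction, after $j$ further products only the owners of rows $(\ell,i)$ with $i>L-j$ can hold different data in the two runs. Since $t=L-1$, the runs return the same $\tilde R$, and their factors $\tilde Q^{(0)}$ and $\tilde Q^{(1)}$ agree on the heads.

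Assume that both runs satisfy \eqref{eq:acc}, and that
\begin{equation}\label{eq:cond}
\kappa\le\frac{3\mu_*u}{400\rho^2},\qquad\text{where}\quad \mu_*=\frac{\nu^2\gamma^2}{\lambda L}.
\end{equation}
Put $r=\tilde Rv$ and $y_i=\tilde Q^{(i)}r=y+\delta_i$ for $i=0,1$. Let $\zeta=\sigma\gamma\nu\sqrt P$, so that $\hat w^Ty\ge\zeta$. From \eqref{eq:near} and \eqref{eq:cond},
\[
K\|\delta_i\|^2\le50K\rho^2PL\le\eta\zeta^2/8 .
\]
In particular $\|\delta_1\|\le\zeta/4$, and so $\hat w^Ty_1\ge3\zeta/4$. Now expand
\[
y_1^TA_1y_1-y_0^TA_0y_0=\eta(\hat w^Ty_1)^2+2(A_0y)^T(\delta_1-\delta_0)+\|\delta_1\|_{A_0}^2-\|\delta_0\|_{A_0}^2 .
\]
The second term is zero, because $A_0y$ is supported on the heads and $\delta_1-\delta_0$ vanishes there. Hence
\begin{equation}\label{eq:gap}
y_1^TA_1y_1-y_0^TA_0y_0\ge\tfrac9{16}\eta\zeta^2-\tfrac18\eta\zeta^2=\tfrac7{16}\eta\zeta^2 .
\end{equation}

On the other hand, \eqref{eq:acc} gives $|y_i^TA_iy_i-\|r\|^2|\le\omega\|r\|^2$. Since $\nu\le1$, we have $\|y_0\|_{A_0}^2\le(\sigma\sqrt{PL}+\zeta/\sqrt8)^2\le2\sigma^2PL$. If $\omega\le\frac12$, the left side of \eqref{eq:gap} is therefore at most
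\[
2\omega\|r\|^2\le4\omega\|y_0\|_{A_0}^2\le8\omega\sigma^2PL .
\]
This gives $\omega\ge\frac7{384}\mu_*uK\kappa$, an inequality that holds trivially if $\omega>\frac12$. We have proved the following theorem.

\begin{theorem}\label{thm:test}
In the setting of this section, suppose that \eqref{eq:hidden} and \eqref{eq:cond} hold and that both runs satisfy \eqref{eq:acc}. Then $\omega\ge\mu_*uK\kappa/60$.
\end{theorem}

\section{Lower Bound for Deterministic Algorithms}\label{sec:det}

It remains to choose $v$, the points $z_\ell$ and the vector $w$. Integrals over the sphere are taken with the uniform probability measure. Let $M_xh(v)$ be the mean of $h$ over $\{z\in\Sp^{d-1}:z^Tv=x\}$. The operator $M_x$ is a contraction on $L^2$, and it multiplies spherical harmonics of degree $j$ by
\begin{equation}\label{eq:funk}
\Lambda_j(x)=C_j^{(d/2-1)}(x)\big/C_j^{(d/2-1)}(1),
\end{equation}
where $C_j^{(\beta)}$ is the Gegenbauer polynomial \cite[Section 2.1]{DaiXu}. Let $\pi_v$ be the uniform probability measure on $\Sigma_v$, and put
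\[
Dh(v)=\tfrac12(M_\sigma h-M_{-\sigma}h)(v)=\int\frac{z^Tv}{\sigma}\,h(z)\,d\pi_v(z).
\]
Thus $Dh(v)$ is the correlation between a locally computed value $h(z)$ and the sign of $z^Tv$.

Take $d=4$. Then $\Lambda_j(\cos\vartheta)=\sin((j+1)\vartheta)/((j+1)\sin\vartheta)$. Write $\sigma=\sin\psi$. The eigenvalue of $D$ is zero for even $j$. For odd $j$ its modulus is
\[
\frac{|\sin((j+1)\psi)|}{(j+1)\cos\psi}\le\tan\psi .
\]
Since $\sigma\le\frac14$, it follows that
\begin{equation}\label{eq:D}
\int(Dh)^2\le\tfrac{16}{15}\sigma^2\int h^2 .
\end{equation}

The error in \eqref{eq:box} is relative to the vector actually multiplied. We must therefore compare $Df(v)$ with $\|f\|_v=\max_{z\in\Sigma_v}|f(z)|$, which may be far smaller than the $L^2$ norm of $f$. Let $f$ be a Borel function with finitely many values. Split it by magnitude into a finite sum
\begin{equation}\label{eq:levels}
f=\sum_{i\in\mathbb Z}2^ih_i,\qquad h_i=2^{-i}f\cdot\mathbf 1\{2^{i-1}<|f|\le2^i\}.
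\end{equation}
The $h_i$ have disjoint supports, and $\sum_ih_i^2\le1$. Only levels with $2^i<2\|f\|_v$ meet $\Sigma_v$, and the sum of $4^i$ over these levels is at most $\frac{16}3\|f\|_v^2$. Define $\Psi_f=(\frac{16}3\sum_i(Dh_i)^2)^{1/2}$. The Cauchy-Schwarz inequality and \eqref{eq:D} give
\begin{equation}\label{eq:Psi}
|Df(v)|\le\Psi_f(v)\|f\|_v\quad\text{for all }v,\qquad \int\Psi_f^2\le6\sigma^2 .
\end{equation}

Now let $P=3k$ and apply \eqref{eq:Psi} to the $3k^2$ functions $f_{j\ell}$. There is a $v$ with
\begin{equation}\label{eq:v}
\sum_{\ell=1}^{3k}\sum_{j=1}^k\Psi_{f_{j\ell}}(v)^2\le18k^2\sigma^2 .
\end{equation}
We fix this $v$ and choose the points in two stages.

The first stage makes the vectors $x^{(j)}$ large. For $j=1,\dots,k$ in turn, maximize $|f_{j\ell}(z)|$ over all $z\in\Sigma_v$ and all chains $\ell$ not yet used, and assign the maximizing point to the maximizing chain. However the other points are chosen, each of the $2k$ remaining chains then satisfies $\|f_{j\ell}\|_v\le\|x^{(j)}\|$ for all $j$. By \eqref{eq:v}, fewer than $k$ chains have $\sum_j\Psi_{f_{j\ell}}(v)^2>18k\sigma^2$. Hence there is a set $\mathcal I$ of $k+1$ remaining chains with
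\begin{equation}\label{eq:good}
|Df_{j\ell}(v)|\le\sqrt{18k}\,\sigma\|x^{(j)}\|\qquad(\ell\in\mathcal I,\ 1\le j\le k).
\end{equation}

The second stage replaces the averages in \eqref{eq:good} by single points. We use the colorful Carath\'eodory theorem \cite{Barany}: if each of $k+1$ finite subsets of $\R^k$ has the origin in its convex hull, then one can pick one element from each so that the origin lies in the convex hull of the picked elements. Let $F_\ell=(f_{1\ell},\dots,f_{k\ell})$, and for $\ell\in\mathcal I$ consider the finite set
\[
\Bigl\{\frac{z^Tv}{\sigma}F_\ell(z)-DF_\ell(v)\ :\ z\in\Sigma_v\Bigr\}\subset\R^k .
\]
Its mean under $\pi_v$ is zero, so the theorem applies. We obtain points $z_\ell\in\Sigma_v$ and weights $\beta_\ell\ge0$ with sum one such that
\[
\sum_{\ell\in\mathcal I}\beta_\ell s_\ell F_\ell(z_\ell)=\sum_{\ell\in\mathcal I}\beta_\ell DF_\ell(v).
\]
Give the unused chains arbitrary points of $\Sigma_v$. Put $w_\ell=\beta_\ell s_\ell$ for $\ell\in\mathcal I$ and $w_\ell=0$ otherwise. Then $\|w\|\le1$ and $w^Ts=1$. Entry $j$ of the left side is $w^Tx^{(j)}$, and \eqref{eq:good} bounds entry $j$ of the right side. We record the result.

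\begin{theorem}\label{thm:select}
Let $d=4$, $P=3k$ and $0<\sigma\le\frac14$. For any Borel functions $f_{j\ell}$ with finitely many values, there exist $v\in\Sp^3$, points $z_\ell\in\Sigma_v$ and a vector $w$ such that the vectors \eqref{eq:features} satisfy \eqref{eq:hidden} with $\nu=(3k)^{-1/2}$ and $\lambda=\sqrt{18k}$.
\end{theorem}

With these values $\mu_*=\mu/(9\sqrt2)\ge\mu/13$. The assumptions of Theorem~\ref{thm:main} then imply \eqref{eq:cond}, and Theorem~\ref{thm:test} gives $\omega\ge\mu uK\kappa/780$. This proves Theorem~\ref{thm:main}.

For $\kappa\le u^{-1/2}$ we can remove the condition that links $\kappa$ to $\mu$. Write $\rho=\Gamma u$. If $\mu\kappa\ge2000\Gamma^2$, then $\kappa\le1/(u\kappa)\le\mu u/(2000\rho^2)$, and Theorem~\ref{thm:main} applies. In every case $\omega\ge u/3$, because the black box may return $X$ both for $A=I$ and for $A=(1+u)I$. The two facts combine to give the counterpart of Theorem~\ref{thm:post}.

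\begin{theorem}\label{thm:trade}
Let $n\ge4$, $p\ge3k(t+1)+n$ and $12\le\kappa\le\min\{u^{-1/2},1/(20uK)\}$. If a deterministic algorithm of type $(k,t)$ has accuracy $(\Gamma u,\omega)$ with $\Gamma\ge1$, then
\[
\omega\ge\frac{u}{7000\,\Gamma^2}\Bigl(1+\frac{\kappa\,e^{-4t/\sqrt{K-2}}}{k^{3/2}(t+1)}\Bigr).
\]
In particular, if also $\omega\le\Gamma u$, then
\[
t\ge\frac{\sqrt{K-2}}4\,\ln\frac{\kappa}{7000\,\Gamma^3k^{3/2}(t+1)} .
\]
\end{theorem}

Later products help POST-CHOLQR because the basis can be adjusted to fit $\tilde R$. No such adjustment can repair a Ritz value. Suppose that processor 1 must return the largest Ritz value of $A$, in the Euclidean inner product, on the column space of $Z$. We allow an error $\omega$ in the value, and we allow $Z$ to be replaced by any $Z'$ with $\|Z'-Z\|\le\rho\|Z\|$.

Assume $12\le\kappa\le1/(40\rho\sqrt k)$. Construct $Z$ as in Section~\ref{sec:test}, but with $L=1$ whatever the value of $t$. That construction needed only $u\kappa\le1/40$. Take $A_0=I$, obtain $w$ from Theorem~\ref{thm:select}, and put $A_1=I+\eta\hat w\hat w^T$ with $\eta=u/(\lambda\sigma)=u\kappa/(9\sqrt{2k})$. As before, the runs coincide through the reduction. The rows of processor 1 are coupled to no others, so it returns the same number in both runs.

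Every Ritz value of $A_0$ equals one. In run 1, \eqref{eq:near} shows that $y_1=Z'v$ satisfies $\|y_1-y\|\le\sigma/8$. Here $\hat w^Ty\ge\sigma$ and $\|y\|=\sigma\sqrt{3k}$. The largest Ritz value of $A_1$ is therefore at least
\[
1+\eta\frac{(\hat w^Ty_1)^2}{\|y_1\|^2}\ge1+\eta\frac{(7/8)^2}{(\sqrt{3k}+1/8)^2}\ge1+\frac{\eta}{5k}.
\]
Hence $2\omega\ge\eta/(5k)$, which gives the next theorem.

\begin{theorem}\label{thm:ritz}
Let $n\ge4$, $p\ge3k+n$ and $12\le\kappa\le1/(40\rho\sqrt k)$. Suppose that a deterministic algorithm of type $(k,t)$ returns a number on processor 1. Suppose that, for every input and every black box obeying \eqref{eq:box}, this number is within $\omega$ of the largest Ritz value of $A$ on the column space of some $Z'$ with $\|Z'-Z\|\le\rho\|Z\|$. Then, however large $t$ is,
\[
\omega\ge\frac{u\kappa}{130\,k^{3/2}} .
\]
This already holds if $A$ is restricted to have eigenvalues in $[1,2]$.
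\end{theorem}

\section{Lower Bound for Randomized Algorithms}\label{sec:rand}

Suppose now that the processors share a random seed. The test case may no longer depend on the functions $f_{j\ell}$, so we draw it at random. Take $d=8$ and $P=\lceil\kappa^4\rceil$. Let $v$ be uniform on $\Sp^7$, let the $z_\ell$ be independent samples from $\pi_v$, and put $w=s/\sqrt P$. Then $\nu=1$, and only the last condition in \eqref{eq:hidden} needs proof.

We begin with a pointwise substitute for \eqref{eq:D}. We use the identities $C_j^{(3)}(1)=\binom{j+5}5$ and $(C_j^{(3)})''=48\,C_{j-2}^{(5)}$, and the estimate $C_j^{(\beta)}(x)=O(j^{\beta-1})$, which is uniform on $[-\frac12,\frac12]$ for fixed $\beta>0$ \cite[Sections 4.7 and 7.33]{Szego}. By \eqref{eq:funk}, they give
\[
16|\Lambda_j(x)|+|\Lambda_j''(x)|\le c/(j+1)\qquad(|x|\le\tfrac12).
\]
Let $h\ge0$ be a bounded Borel function with harmonic components $h^{(j)}$, and put $\Theta_h=c(\sum_j(h^{(j)})^2)^{1/2}$ with $c$ large enough. Then $\int\Theta_h^2\le c\int h^2$. By the Cauchy-Schwarz inequality, for almost every $v$ the function $g(x)=\sum_j\Lambda_j(x)h^{(j)}(v)$ is twice continuously differentiable on $[-\frac12,\frac12]$, with
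\[
|g|\le\Theta_h(v)/16,\qquad |g''|\le\Theta_h(v).
\]
For almost every $v$ it equals $M_xh(v)$ at $x=\pm\sigma$ and at all rational $x$, so $g\ge0$.

For $|x|\le\frac14$, apply Taylor's theorem to $g(x\pm\tau)\ge0$ with $\tau=(g(x)/\Theta_h(v))^{1/2}\le\frac14$. This gives $|g'(x)|\le\frac32(\Theta_h(v)g(x))^{1/2}$, a form of Glaeser's inequality; it holds trivially where $g(x)=0$. Thus $\sqrt g$ has Lipschitz constant $\frac34\Theta_h(v)^{1/2}$ on $[-\sigma,\sigma]$. Factor $g(\sigma)-g(-\sigma)$ as a difference of squares. With $Mh(v)=\int h\,d\pi_v$, we obtain
\begin{equation}\label{eq:glaeser}
|Dh(v)|\le\tfrac32\sigma\bigl(\Theta_h(v)\,Mh(v)\bigr)^{1/2}\quad\text{for almost every }v .
\end{equation}

Fix the seed and a column $j$. Let the $f_\ell$ be the positive parts of the $f_{j\ell}$, and put $x_\ell=f_\ell(z_\ell)$. The negative parts are treated in the same way. Split $f_\ell=\sum_i2^ih_{i\ell}$ as in \eqref{eq:levels}, and define
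\[
\bar h_i=\frac1P\sum_\ell h_{i\ell},\qquad
a_i=\frac1P\sum_\ell s_\ell h_{i\ell}(z_\ell),\qquad
b_i=\frac1P\sum_\ell h_{i\ell}(z_\ell).
\]
Given $v$, the means of $a_i$ and $b_i$ are $D\bar h_i(v)$ and $M\bar h_i(v)$. Put
\[
\Theta_i=\Theta_{\bar h_i}(v),\qquad
\xi_i=|a_i-D\bar h_i(v)|+|b_i-M\bar h_i(v)|,\qquad
B^2=1+\sum_i\bigl(\Theta_i^2+\sigma^{-4}\xi_i^2\bigr).
\]
Since $\sum_ih_{i\ell}\le1$, we have $\Ex\sum_i\Theta_i^2\le c$, and conditional independence gives $\Ex\sum_i\xi_i^2\le4/P$. As $P\ge\sigma^{-4}$, it follows that $\Ex B^2\le c$. From \eqref{eq:glaeser},
\begin{equation}\label{eq:ai}
|a_i|\le\tfrac32\sigma\sqrt{\Theta_i(b_i+\xi_i)}+\xi_i\le\tfrac32\sigma\sqrt{\Theta_ib_i}+4\sigma^2B .
\end{equation}

We may assume $x\ne0$. Let $\chi=\|x\|/\sqrt P$, and split $s^Tx/P=\sum_i2^ia_i$ into three ranges of levels.
\begin{enumerate}
\item Levels with $2^i\le\sigma\chi$ contribute at most $\sigma\chi$.
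\item Entries in levels with $2^i>\chi/(\sigma\sqrt B)$ satisfy $x_\ell\le2\sigma\sqrt B\,x_\ell^2/\chi$. They contribute at most $2\sigma\sqrt B\chi$.
\item The other levels form a set $\mathcal J$ with $|\mathcal J|\le c\ln\kappa$. Since $\sum_i4^ib_i\le2\chi^2$, \eqref{eq:ai} bounds their contribution by
\[
\tfrac32\sigma\Bigl(\sum_{i\in\mathcal J}\Theta_i\Bigr)^{1/2}\sqrt2\,\chi+4\sigma^2B\sum_{i\in\mathcal J}2^i
\le\bigl(3|\mathcal J|^{1/4}+8\bigr)\sigma\sqrt B\,\chi .
\]
\end{enumerate}
Altogether $|w^Tx|\le c\sigma(B^2\ln\kappa)^{1/4}\|x\|$. By Markov's inequality, with probability at least $\frac23$ the $2k$ values of $B^2$ that belong to the positive and negative parts of all the columns sum to at most $ck$. On this event \eqref{eq:hidden} holds with $\lambda=c(k\ln\kappa)^{1/4}$.

The matrices $Z$, $A_0$, $A_1$ and the two black boxes do not depend on the seed. If each run satisfies \eqref{eq:acc} with probability at least $\frac34$, then for some seed and some test case both runs satisfy \eqref{eq:acc} and \eqref{eq:hidden} holds. Theorem~\ref{thm:test} now gives our last result.

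\begin{theorem}\label{thm:rand}
There is an absolute constant $c>0$ with the following property. Let $n\ge8$ and $p\ge\lceil\kappa^4\rceil(t+1)+n$, and put
\[
\mu'=\frac{e^{-4t/\sqrt{K-2}}}{(k\ln\kappa)^{1/4}(t+1)} .
\]
Suppose that a randomized algorithm of type $(k,t)$ satisfies \eqref{eq:acc} with probability at least $\frac34$, for every input and every black box obeying \eqref{eq:box}. If $12\le\kappa\le\min\{1/(20uK),\ c\mu'u/\rho^2\}$, then $\omega\ge c\mu'uK\kappa$.
\end{theorem}

\subsection{Comments}

The test cases of Theorem~\ref{thm:main} have a size that does not depend on $\kappa$ or $u$, so the dimensional factors in $\eps$ cannot hide the growth with $\kappa$. In Theorem~\ref{thm:rand} the size grows with $\kappa$. That theorem should be compared with the upper bounds for exact local arithmetic, where $\eps=c\sqrt n\,u$.

The proofs never use that $\tilde R$ is triangular. The lower bounds therefore apply to any $A$-orthonormal basis that is returned together with its coefficients. The case $t=0$ covers any number of reductions, provided that no product follows the first of them. It shows, for example, that no rearrangement of MGS-HP \cite{IY} that keeps its product first can avoid a worst case loss linear in $\kappa$.

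Higher precision in the local arithmetic or in the reduction does not evade the bounds, since both were allowed to be exact. The black box assumption, however, is essential to the proofs. We make no claim about algorithms that read the entries of $A$, know that $A$ is sparse, or rely on a componentwise or statistical model of the product errors.

\section{Conclusion}\label{sec:concl}

For a matrix-free inner product with worst case normwise errors, at least four columns and enough processors, we have determined how stable a deterministic one-reduction $QR$ factorization with a small residual can be. If the products precede the reduction and $uK\kappa$ is small, the optimal loss of orthogonality is $uK\kappa$ up to dimensional factors, and POST-CHOLQR attains it. For $\kappa\le u^{-1/2}$, each later product reduces the term in $\kappa$ by a factor $e^{-\Theta(1/\sqrt K)}$ and no more, up to polynomial factors overall. The two reductions of PRE-CHOLQR are therefore the fewest with which such an algorithm can use a bounded number of $n$-column products and still have errors independent of $\kappa(Z)$.

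Three questions remain open: the exact constant in the exponential rate, the cases $n=2$ and $n=3$, and whether randomization helps when the number of processors is small compared with $\kappa$.

\end{document}
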